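# Resolution limit of the core percolation theory on directed random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The core percolation theory estimates the leaf-removal core of a directed network from its degree distributions. We determine how close to a continuous transition any such estimate can work. On directed Erdős–Rényi graphs with $N$ vertices and arc density $c=e(1+\lambda N^{-1/3})$, with $\lambda$ fixed, the core has order $N^{1/3}$ or order $N^{2/3}$, according to whether a cubic with a Gaussian constant term has one or three real roots. At $c=e$ the order is $N^{1/3}$, against $N^{3/5}$ on undirected graphs. For each fixed $\lambda>0$, every estimate of the core size from the full degree sequence is wrong by a factor $N^{1/6-o(1)}$ with probability bounded away from zero. The existing theory is asymptotically exact for $N^{-1/3}\ll c-e\ll1$, so its resolution is optimal. The limit law extends to given degree sequences with exponential tails near a nondegenerate degree-symmetric critical point.

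## I. Introduction

The number of driver nodes of a directed network is determined by a maximum matching (MM) of its bipartite representation [1]. The greedy leaf removal (GLR) procedure [2] constructs part of such a matching and leaves a subgraph called the core. Zhao and Zhou [3] estimate the MM size by adding the number of GLR steps to the size of the smaller side of the core (see also [4]). They obtain both sides from the core percolation theory [5], and compare the predicted core asymmetry with that of individual networks. In this theory the core appears continuously when the out- and in-degree distributions agree, and with a jump when they differ.

The limiting MM fraction is known rigorously [6], but two questions remain about finite networks. First, a finite network is symmetric only up to fluctuations, and the theory does not say when these begin to matter. Second, the size of the critical core is known only for undirected graphs. There the order $N^{3/5}$ was predicted in [7], and proved in [8] for degrees at most three and in [9] for Erdős–Rényi (ER) graphs. Glasgow, Kwan, Sah and Sawhney [10] raise the critical case for bipartite graphs as well. They also expect the leaf-removal bound on the rank to err there by at least order $\ln N$.

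In this paper we answer both questions for directed ER graphs, and for given degrees under the hypotheses of Sec. III. The random wiring acts as a Gaussian asymmetry of order $N^{-1/2}$, even when the two degree distributions coincide. This changes the critical exponent from $3/5$ to $1/3$, although the directed and undirected cavity equations are identical. It also yields a sharp lower bound for all theories that take only degrees as input.

Our exploration with random labels and our passage to simple graphs adapt the $k$-core analysis of Janson and Luczak [11]. Gaussian windows at discontinuous core transitions appear in [11,12]. The damping of fluctuations near the end of leaf removal is a main theme of [8,9]; here we obtain it from an exact martingale. A related symmetry breaking above the threshold is studied in [13,14].

## II. Model

A directed graph has $N$ vertices and $M=cN$ arcs. Its bipartite representation joins the out-vertex $i^+$ to the in-vertex $j^-$ for each arc from $i$ to $j$. The GLR procedure repeatedly deletes a vertex of degree one (a leaf) and its neighbor (a root). The non-isolated vertices left at the end form the core, which does not depend on the order of deletions [7]. Let $K^\pm=Nn^\pm$ be the sizes of its two sides. Its *excess* is the sum of $(\text{degree}-2)$ over its vertices.

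In the configuration model the degrees are given, and the $M$ half-edges of one side are paired uniformly with those of the other. Degrees count multiple edges. Let $Q_\pm(k)$ be the fraction of half-edges on each side that belong to vertices of degree $k$, and put

$$g_\pm(x)=\sum_kQ_\pm(k)x^{k-1},\qquad f_M(v)=v-g_-\big(1-g_+(1-v)\big).$$

The cavity probabilities $\alpha^-$ and $1-\beta^-$ of [3,5] are the smallest and largest zeros $v_-,v_+$ of $f_M$. The predictions of these papers can be written as

$$n^+=c\int_{v_-}^{v_+}[g_+(1-v)-g_+(1-v_+)]\,dv,\qquad n^+-n^-=c\int_{v_-}^{v_+}f_M(v)\,g_+'(1-v)\,dv. \tag{1}$$

We write "whp" for "with probability tending to one", and use $O_P$ and $o_P$ for orders in probability.

## III. Theory

We consider configuration models with $M\to\infty$ under three hypotheses.

**(H1)** For some $R>1$ the values $g_\pm(R)$ are bounded, and $g_+$ and $g_-$ converge on $[0,1]$ to the same function $g$.

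**(H2)** The function $f(v)=v-g(1-g(1-v))$ has a unique zero $v_*$ in $[0,1]$, with $f'(v_*)=0$ and $f'''(v_*)>0$.

**(H3)** There is a scale $\delta\to0$ such that $(M\delta^6)^{-1/2}\to\theta\in[0,\infty)$ and $\delta^{-3}f_M(v_*+\delta x)\to p(x)$ for every real $x$. If $\theta=0$, then $p$ has no multiple root.

By (H1), all degrees are $O(\ln M)$ and all derivatives of $g_\pm$ converge on $[0,1]$. Put $u_*=1-v_*$. The fixed point of $v\mapsto g(1-v)$ is a zero of $f$, so (H2) gives

$$g(u_*)=v_*\in(0,1),\qquad g'(u_*)=1,\qquad g(0)>0,\qquad f''(v_*)=0.$$

Moreover $f(v)$ has the sign of $v-v_*$. By Taylor's theorem, $p$ is a cubic with positive leading coefficient, and the convergence in (H3) is locally uniform together with derivatives. Define

$$S=g(u_*^2)+u_*^2g'(u_*^2),\qquad \sigma^2=1-2S.$$

**Theorem 1.** *Assume (H1)–(H3). Then $\sigma^2>0$. Let $Z$ be standard normal, let $x_-\le x_+$ be the extreme real roots of $p(x)=\theta\sigma Z$, and put $\Delta=x_+-x_-$.*

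*(a) Jointly in distribution,*

$$\frac{K^\pm}{M\delta^2}\to\frac{\Delta^2}{2},\qquad \frac{K^+-K^-}{M\delta^4}\to\int_{x_-}^{x_+}[p(x)-\theta\sigma Z]\,dx .$$

*(b) Let $\theta>0$, $\omega\to\infty$ and $\omega=o(M^{1/3})$. With probability tending to $\mathbb P(\Delta=0)$, both $K^\pm$ lie in $[M^{1/3}/\omega,\ \omega M^{1/3}]$ and the excess is at most $\omega$.*

*The same holds if the graph is conditioned to have no multiple arcs, or neither multiple arcs nor loops.*

The prediction (1) corresponds to replacing $Z$ by zero. The proof has two components, one for the leaves on each side. The conditioning is treated in Appendix C.

### A. Leaf removal on one side

In the first stage we remove only leaves that are out-vertices, together with their roots. In the second stage we remove only leaves that are in-vertices. The second stage does not change the degree of any surviving out-vertex, so it ends at the core.

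To run a stage, give every half-edge an independent uniform label in $(0,1)$. The root side has a threshold $u$ and the leaf side has a threshold $v$, both starting at $1$. A *round* goes as follows.

1. Choose a leaf, without looking at the labels. Lower $u$ until it meets the label of a free half-edge, and pair this half-edge with the leaf. Its vertex is the root.
2. For each other half-edge of the root, lower $v$ until it meets the label of a free half-edge, and pair the two.

Given the past, the labels below the thresholds are independent and uniform. Hence every partner is uniform, and after each round the remaining graph is again a configuration model.

Let $d_i$ be the degree of vertex $i$, and let $D_i(x)$ be the number of its labels below $x$. Let $m$ be the number of edges not yet formed, and let $L$ be the number of leaves on the leaf side. At the end of every round,

$$m=A(u):=\sum_{\text{root side}}d_i\mathbf 1\{D_i(u)=d_i\},\qquad m-L=B(v):=\sum_{\text{leaf side}}D_i(v)\mathbf 1\{D_i(v)\ge2\}. \tag{2}$$

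Each pairing multiplies $uv$ by the maximum of $m$ independent uniform variables. Thus $m$, as a function of $uv$, is the counting function of $M$ independent uniform points. We continue it in this way after the stage ends. A bar denotes a process minus its mean function, so that $m=Muv+\bar m(uv)$.

**Lemma 1.** *Let $Y(x)=\sum_i\psi(d_i,D_i(x))$ be a sum over one side, where $|\psi(d,D)|\le Cd^q$ for fixed $C,q$. Under the tail bound in (H1), for every interval $I$,*

$$\mathbb E\sup_{x,x'\in I}|\bar Y(x)-\bar Y(x')|^2=O(M|I|).$$

*If $\psi(d,D)=0$ for $D<a$, then $\mathbb E\sup_{x\le b}|\bar Y(x)|^2=O(Mb^a)$. The suprema may include all such $\psi$.*

*Proof.* The difference $Y(x)-Y(0)$ is a linear combination, with coefficients $O(d^q)$, of the numbers of degree-$d$ vertices whose $j$th smallest label is below $x$. Each of these counts $O(MR^{-d})$ independent points. Such a point lies in $I$ with probability at most $d|I|$. For $j\ge a$, it lies below $b$ with probability at most $(db)^a$.

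For $n$ independent points and an interval of probability $\pi$, the squared oscillation of the centered counting function on that interval has mean $O(n\pi)$. To see this, condition on the number of points in the interval and use the Dvoretzky–Kiefer–Wolfowitz inequality. Minkowski's inequality now allows us to sum over $d$ and $j$. ∎

The lemma also applies to $\bar m$, with all degrees equal to one.

### B. The first stage

Here $\mathbb EA(u)=Mug_-(u)$ and $\mathbb EB(v)=Mv[1-g_+(1-v)]$. Equation (2) becomes

$$v-g_-(u)=\frac{\bar A-\bar m}{Mu},\qquad u-1+g_+(1-v)=\frac{L+\bar B-\bar m}{Mv}. \tag{3}$$

The mean value theorem gives

$$f_M(v)=\frac{\gamma L}{Mv}+\frac{\bar A-\bar m}{Mu}+\gamma\,\frac{\bar B-\bar m}{Mv}, \tag{4}$$

where $\gamma\ge0$ is the value of $g_-'$ at a point between $u$ and $1-g_+(1-v)$.

All barred terms are uniformly $O_P(\sqrt M)$. While $v\ge v_*/2$, Eq. (3) keeps $u$ bounded below. A round changes $m$ by $O(\ln M)$, so it changes $uv$, and hence $u$ and $v$, by $O_P(M^{-1/2})$. Since $L\ge0$ and $f<0$ to the left of $v_*$, Eq. (4) shows that $v\ge v_*-o_P(1)$ throughout.

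At the final thresholds $(u_1,v_1)$ we have $L=0$, so $f_M(v_1)=O_P(M^{-1/2})=O_P(\delta^3)$. Therefore $(u_1,v_1)\to(u_*,v_*)$ in probability, and Taylor's theorem shows that $x_1=(v_1-v_*)/\delta$ is tight.

When $v=v_*+o(1)$, we have $u\to u_*$ and $\gamma\to1$. By Lemma 1, the last two terms of (4) then add up to $\xi/M+o_P(M^{-1/2})$ uniformly, where

$$\xi=\frac{\bar A(u_*)}{u_*}+\frac{\bar B(v_*)}{v_*}-\frac{\bar m(u_*v_*)}{u_*v_*}.$$

**Lemma 2.** *We have $\sigma^2>0$, and $\xi/\sqrt M\to\sigma Z$ in distribution.*

The proof is in Appendix A. Dividing (4) by $\delta^3$, we find

$$p(x_1)=\frac{\xi}{M\delta^3}+o_P(1),\qquad p(x)\ge\frac{\xi}{M\delta^3}-o_P(1)\quad\text{for bounded }x\ge x_1.$$

Almost surely $\theta\sigma Z$ is not a critical value of $p$. The inequality therefore selects the largest root, and $x_1\to x_+$ in distribution.

### C. The second stage

The remaining graph has $\hat M=Mu_1v_1+O_P(\sqrt M)$ edges and generating functions $\hat g_\pm$, with $\hat g_+(0)=0$. We draw new labels. Call the thresholds $s$ on the root side and $r$ on the leaf side. Put

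$$h(r)=1-\hat g_-(1-r),\qquad \ell(s)=1-\frac{h(\hat g_+(s))}{s},$$

with $\ell(0)$ defined by continuity.

**Lemma 3.** *Suppose that $\hat M\asymp M$, that $\hat g_\pm(R)$ are bounded, that $\hat g_+(0)=0$, and that $\hat g_+'(0)$ is bounded away from zero. Let $s_0\to0$, $Ms_0^3\to\infty$ and $\ell(0)\le s_0$. Uniformly over the rounds ending with $s\ge s_0$, consecutive values of $s$ have ratio $1+o_P(1)$, and*

$$m=\hat Ms\,\hat g_+(s)\Big[1+O\Big(\frac{\ln M}{s\sqrt M}\Big)\Big],\qquad r=\hat g_+(s)+O\Big(\frac{\ln M}{\sqrt M}\Big)\qquad\text{whp}, \tag{5}$$

$$L/m=\ell(s)+O_P(\eta),\qquad \eta=(Ms_0)^{-1/2}+M^{-1/2}\ln^2M. \tag{6}$$

The proof is in Appendix B.

We now identify $\ell$. Put $\tilde u=1-g_+(1-v_1)$, which is $u_1+O_P(M^{-1/2})$ by (3). Apply Lemma 1 to $\psi=Dz^{D-1}\mathbf 1\{D\ge2\}$, to $\psi=dz^{d-1}\mathbf 1\{D=d\}$, and to their derivatives in $z$. Up to errors $O_P(M^{-1/2})$ in $C^2[0,1]$, this gives

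$$1-\hat g_+(z)=\frac{1-g_+(1-v_1+v_1z)}{\tilde u},\qquad \hat g_-(z)=\frac{g_-(\tilde uz)}{v_1}.$$

In particular $\hat g_+'(0)\to v_*/u_*$. By composition, $\hat g_-(1-\hat g_+(s))$ equals $1-s-f_M(v_1-v_1s)/v_1$, with the same error in $C^1[0,1]$. Subtracting from the value at $s=0$ and dividing by $s$ yields

$$\ell(s)=\frac{f_M(v_1)-f_M(v_1-v_1s)}{v_1s}+O_P(M^{-1/2}). \tag{7}$$

The leaf fraction is thus the slope of a chord of $f_M$. This is why one Gaussian variable governs both stages.

By the Skorokhod representation, we may condition on the first stage and assume that $x_1\to x_+$ and that the error in (7) is $o(\delta^2)$. Take $s_0=\omega\delta^2$, with $\omega\to\infty$ arbitrarily slowly. Lemma 3 applies, and $\eta=o(\delta^2)$. For $s\ge s_0$ and bounded $y=v_1s/\delta$,

$$\frac{L}{m\delta^2}=\frac{p(x_+)-p(x_+-y)}{y}+o_P(1). \tag{8}$$

For $y$ larger than a suitable constant, whp $L/m\ge\delta^2$. This follows from Taylor's theorem for small $s$, and from the sign of $f$ for all other $s$.

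*Three real roots.* The quadratic in (8) is positive for $y>\Delta$ and negative just below $\Delta$. Since $L\ge0$, the stage ends at $y=\Delta+o_P(1)$. By (5), the core has $m=M\delta^2(\Delta^2+o_P(1))$ edges.

Let $T^\pm=m-2K^\pm$ be the excesses of the two sides. They are the values at $s$ and $r$ of sums covered by Lemma 1 with $a=3$. Their mean functions are, respectively,

$$\hat M\Big[s\hat g_+(s)-2\int_0^s\hat g_+\Big],\qquad \hat M\Big[2\int_0^rh-rh(r)\Big].$$

Hence $T^\pm=O_P(M\delta^3)$, which gives the first limit in (a).

The fluctuations of $T^\pm$ are $O_P(\sqrt{M\delta^3})$, and replacing $r$ by $\hat g_+(s)$ costs $O_P(\delta^2\sqrt M\ln M)$. Both errors are $o_P(M\delta^4)$. Using $h(\hat g_+(t))=t[1-\ell(t)]$, we obtain

$$K^+-K^-=\frac{T^--T^+}{2}=\hat M\Big[\tfrac12s\hat g_+(s)\ell(s)-\int_0^st\,\ell(t)\,\hat g_+'(t)\,dt\Big]+o_P(M\delta^4).$$

At the end $\ell(s)=o_P(\delta^2)$. Inserting (7) and $p(x_+)=\theta\sigma Z$ gives the second limit in (a).

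*One real root.* The quadratic in (8) is now bounded away from zero on $[0,\infty)$. So whp the stage reaches a first round with $s\le2s_0$, and there $s\sim2s_0$. At this round $m\asymp Ms_0^2$. By (6) and Lemma 1, only $O(Ms_0^3)$ half-edges belong to vertices of degree other than two. The core therefore has size $O(Ms_0^2)=o(M\delta^2)$ and excess $O(Ms_0^3)=o(M\delta^4)$. This completes (a).

If $\theta>0$, these bounds read $O(\omega^2M^{1/3})$ and $O(\omega^3)$. For a lower bound, we count the components of the remaining graph that are cycles, since all of them belong to the core. Let $a$ and $b$ be the numbers of degree-two vertices on the two sides, so that $2a,2b=m-O(\omega^3)$. In terms of falling factorials, the expected number of such cycles of length $2j$ is

$$\frac{(a)_j(b)_j4^j}{2j\,(m)_{2j}}=\frac{1+O(1/\omega)}{2j}\qquad\text{for }j\le j_0:=M^{1/3}/\omega^2. \tag{9}$$

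Distinct components are disjoint, so the same count gives $(1+O(1/\omega))/(4jj')$ for ordered pairs of distinct cycles. By Chebyshev's inequality, the number of cycles with $j$ in a given subset of $[1,j_0]$ is asymptotic to its mean whenever that mean diverges. The subset $[j_0/\omega,j_0]$ provides whp a cycle with $j\ge M^{1/3}/\omega^3$. Since $\omega$ grows arbitrarily slowly, (b) follows. ∎

## IV. Results

We apply the theory to the directed ER graph, chosen uniformly among graphs with $M=cN$ arcs and no loops or multiple arcs. All statements also hold when loops are allowed. They then hold for the binomial bipartite graph $G(N,N,c/N)$ too, because its density fluctuates by only $O_P(N^{-1/2})$.

**Theorem 2.** *Let $c=e(1+\varepsilon)$ with $\varepsilon\to0$.*

*(a) Suppose $\varepsilon N^{1/3}\to\lambda\in\mathbb R$. Let $x_-\le x_+$ be the extreme real roots of*

$$q(x)=x^3-6\lambda x-6\sqrt{e-2}\,Z,$$

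*with $Z$ standard normal. Then, jointly in distribution,*

$$\frac{K^\pm}{N^{2/3}}\to\frac{(x_+-x_-)^2}{2e},\qquad \frac{K^+-K^-}{N^{1/3}}\to\frac1{6e}\int_{x_-}^{x_+}q(x)\,dx.$$

*The core has order $N^{2/3}$ with limiting probability*

$$\operatorname{erf}\Big(\frac{2\max(\lambda,0)^{3/2}}{3\sqrt{e-2}}\Big).$$

*Otherwise it has order $N^{1/3}$ and bounded excess, in the sense of Theorem 1(b). In particular, this is its behavior at $c=e$.*

*(b) If $\varepsilon N^{1/3}\to+\infty$, then $K^\pm=(12/e+o_P(1))\,\varepsilon N$, as predicted by (1).*

*Proof.* For $g(x)=e^{e(x-1)}$ we have $f'(v)=1-ze^{1-z}$ with $z=e^{1-ev}$. So (H2) holds with $v_*=1/e$ and $f'''(v_*)=e^2$. For exactly Poissonian degrees of mean $c$, the function $f_M$ at $1/e+y$ equals

$$\tfrac16e^2y^3-\varepsilon y+O(y^4+|\varepsilon|y^2+\varepsilon^2).$$

First draw the $M$ arcs independently. The out- and in-degree sequences are then independent multinomial vectors. Given them, the probability of a simple graph converges in probability to a positive constant (Appendix C). Conditioning on simplicity therefore changes their law by $o(1)$ in total variation. We have $g_\pm(2)=O_P(1)$, and $g_\pm$ differ from $e^{c(x-1)}$ by $O_P(M^{-1/2})$ in $C^4[0,1]$.

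We use the central limit theorem for multinomial sums [15]. For bounded $\psi$ and $\chi\sim\mathrm{Poisson}(c)$, the sum $\sum_i\psi(d_i)$ is asymptotically normal with mean $N\,\mathbb E\psi(\chi)$ and variance $N[\operatorname{Var}\psi(\chi)-\operatorname{Cov}(\psi(\chi),\chi)^2/c]$. For $\psi(k)=ku_*^{k-1}$ and $c=e$, the covariance vanishes and $\operatorname{Var}\psi(\chi)=eS-1$.

To first order, the fluctuation of $f_M(v_*)$ is $g_+(u_*)-g_-(u_*)$. It is thus asymptotically $-\sigma_dZ_d/\sqrt M$, where $Z_d$ is standard normal and

$$\sigma_d^2=2(S-1/e),\qquad S=e^{1/e-2}(e-1+1/e),\qquad \sigma^2+\sigma_d^2=1-2/e.$$

Now condition on the degrees, using the Skorokhod representation. For (a), apply Theorem 1 with $\delta=N^{-1/6}/e$ and $\theta=e^{5/2}$. Its root equation becomes

$$x^3-6\lambda x=6\sqrt e\,(\sigma_dZ_d+\sigma Z'), \tag{10}$$

where $Z'$ is standard normal and independent of $Z_d$. The right side has variance $36(e-2)$. There are three distinct real roots exactly when $\lambda>0$ and the right side is less than $2(2\lambda)^{3/2}$ in absolute value.

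For (b), take $\delta=\sqrt\varepsilon/e$. Then $\theta=0$ and $\Delta^2=24$. ∎

When $q$ has three real roots, $(x_+-x_-)^2$ lies between $18\lambda$ and $24\lambda$. The limiting core size is therefore either negligible or between $3/4$ and $1$ times the value $12\varepsilon N/e$. The transition is continuous at infinite size, yet the size distribution has a gap inside the window.

Numerically, $\sigma^2\approx0.184$ and $\sigma_d^2\approx0.080$. About $70\%$ of the variance in (10) comes from the wiring and cannot be seen in the degrees. This gives the lower bound.

**Corollary 1.** *Let $c=e(1+\lambda N^{-1/3})$ with fixed $\lambda>0$, and fix $0<a<1/6$. Define*

$$\pi=\mathbb P\Big(|\sigma_dZ_d+\sigma Z'|<\frac{(2\lambda)^{3/2}}{3\sqrt e}\ \Big|\ Z_d\Big).$$

*Every estimate $\tilde K$ computed from the out- and in-degrees of all vertices satisfies*

$$\liminf_{N\to\infty}\ \mathbb P\big(\tilde K\notin[N^{-a}K^+,\,N^aK^+]\big)\ \ge\ \mathbb E\min(\pi,1-\pi)>0.$$

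*Some estimate attains this bound.*

*Proof.* Given the degrees, the core has order $N^{2/3}$ with limiting probability $\pi\in(0,1)$, and order $N^{1/3}$ otherwise. An estimate $\tilde K\le N^{1/2}$ fails in the first case, and an estimate $\tilde K>N^{1/2}$ fails in the second. Choosing the more likely of $N^{2/3}$ and $N^{1/3}$ attains the bound. ∎

We can also test the matching formula of [3] at the critical point. Write it as $N_0=Nw+\min(K^+,K^-)$, where $Nw$ is the actual number of GLR steps. The same quantity is the leaf-removal bound on the rank in [10].

**Corollary 2.** *For $c=e+o(N^{-1/3})$, the MM size is $N_0-O_P(1)$, while the real rank of the $0/1$ adjacency matrix is*

$$N_0-\big(\tfrac1{12}+o_P(1)\big)\ln N.$$

*Proof.* A GLR step lowers both the MM size and the rank by one. The core has excess $O_P(1)$, so deleting its vertices of degree at least three leaves even cycles and $O_P(1)$ paths. This proves the first claim.

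On a path, the rank of the biadjacency matrix equals the MM size. On a cycle of length $2j$ it equals the MM size for odd $j$, and is smaller by one for even $j$. By (9), the number of cycles with even $j\le j_0$ is $(1/4+o_P(1))\ln j_0$. The number of longer cycles is at most $m/j_0=O(\omega^4)$. Taking $\omega^4=o(\ln N)$ completes the proof. ∎

## V. Conclusion

On directed ER graphs, the core percolation theory gives the correct core size as $c$ decreases to $e$, as long as $c-e\gg N^{-1/3}$. At distance of order $N^{-1/3}$ above $e$, no function of the degrees can reliably give even its order of magnitude. At the critical point the core has order $N^{1/3}$ and is perfectly matched up to $O_P(1)$ vertices. We have not identified the limit law on the scale $N^{1/3}$, and our hypotheses exclude scale-free degree distributions.

## Appendix A: Proof of Lemma 2

Use the time $t=-\ln(uv)$. Let $\mathcal F_t$ contain the pairings made and the labels passed by time $t$. Stop at the first time $\tau$ at which the stage ends, or $u=u_*$, or $v=v_*$. By Sec. III B, $(u,v)\to(u_*,v_*)$ at $\tau$. Hence $\tau\to t_*$ in probability, where

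$$e^{t_*}=\frac1{u_*v_*}=\frac1{u_*}+\frac1{v_*}.$$

Put $Y_t=\mathbb E[A(u_*)/u_*+B(v_*)/v_*\mid\mathcal F_t]$. Then

$$\xi_t:=\mathbb E[\xi\mid\mathcal F_t]=Y_t-Y_0-(me^t-M).$$

The conditional variance of $\xi$ given $\mathcal F_\tau$ is $O(M(u-u_*+v-v_*))=o_P(M)$. It is therefore enough to treat $\xi_\tau$.

The process $Y$ jumps only downwards. It does so when a threshold passes a label of an in-vertex with $D=d$, or of an out-vertex with $D\ge2$. These half-edges are free, so each jump occurs at a pairing. Let $j_t\ge0$ be the drop of $Y$ at a pairing time $t$. The quadratic variation of $\xi_t$ up to $\tau$ is $\sum(j_t-e^t)^2$, and we evaluate its three terms.

First, $m=Me^{-t}+o_P(M)$ uniformly, so

$$\sum e^{2t}=M(e^{t_*}-1)+o_P(M).$$

Second, an out-vertex contributes $\phi(D(v),v_*/v)/v_*$ to $Y_t$. Here $\phi(D,z)=\mathbb E\psi(\mathrm{Bin}(D,z))$, and $\psi$ is its summand in (2). Put $\mu(v)=\mathbb E\psi(D(v))$, so that $\mathbb E\phi(D(v),z)=\mu(zv)$. The drops of this martingale compensate the drift caused by its second argument. Their mean rate per unit of $-\ln v$ is therefore $\mu'(v_*)$. The same reasoning applies to in-vertices.

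The total rates are $(\mathbb EB)'(v_*)$ and $(\mathbb EA)'(u_*)$. Both are $M(1+o(1))$, because $g(u_*)=v_*$ and $g'(u_*)=1$. As functions of their thresholds, the accumulated drops are monotone sums of independent terms, with variance $O(M)$. The drops up to time $t$ thus add up to $Mt+o_P(M)$ uniformly, and

$$\sum j_te^t=M(e^{t_*}-1)+o_P(M).$$

Third, the squared drops of one vertex, as its threshold falls to $u_*$ or $v_*$, have mean sum equal to the variance of its final contribution. These sums are independent across vertices. The last interval of length $\epsilon$ contributes $O(\epsilon M)$ to their total mean. So

$$\sum j_t^2=\frac{\operatorname{Var}A(u_*)}{u_*^2}+\frac{\operatorname{Var}B(v_*)}{v_*^2}+o_P(M).$$

A vertex of degree $k$ contributes $k^2u_*^k(1-u_*^k)$ to $\operatorname{Var}A(u_*)$. With $b_k=kv_*u_*^{k-1}$, it contributes $ku_*v_*-b_k+2kv_*b_k-b_k^2$ to $\operatorname{Var}B(v_*)$. There are $MQ_\pm(k)/k$ such vertices, and

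$$\sum_kkQ_\pm(k)u_*^{k-1}\to1,\qquad \sum_kkQ_\pm(k)u_*^{2k-2}\to S.$$

Consequently $\sum j_t^2/M\to(1/u_*-S)+(1/v_*-S)=e^{t_*}-2S$.

Together, the three terms give $\sum(j_t-e^t)^2/M\to1-2S$. At every earlier time the same argument gives a continuous deterministic limit, since the limiting thresholds solve $v=g(u)$ and $uv=e^{-t}$. All jumps are $O(\ln M)$. A martingale with uniformly vanishing jumps and such a limit for its quadratic variation converges to a centered Gaussian process with that variance [16, Theorem 7.1.4]. This proves the convergence.

Finally, at the label of an in-vertex of degree one, $\xi_t$ jumps by $(1-v)/(uv)$. Since $g(0)>0$, order $M$ such jumps occur while $v$ is bounded away from $1$. Hence $\sigma^2>0$. ∎

## Appendix B: Proof of Lemma 3

We have $\hat g_+(s)\asymp s$ and $\eta=o(s_0)$. Apply Lemma 1 and Chebyshev's inequality on dyadic intervals, with $a=2$ for $A$ and $a=1$ for $m$. Whp, for all $x\ge1/M$,

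$$|\bar A(x)|\le x\sqrt M\ln M,\qquad |\bar m(x)|\le\sqrt{Mx}\,\ln M.$$

Together with $m=A(s)=\hat Msr+\bar m(sr)$, this gives (5). A round changes $m\asymp Ms^2$ by $O(\ln M)$, so consecutive values of $s$ have ratio $1+o(1)$.

For any sum $Y$ with $a=3$ in Lemma 1 and any fixed $\kappa>0$, summing over dyadic intervals gives

$$\mathbb E\Big[\sup_{x\ge\kappa s_0}\frac{|\bar Y(x)|}{Mx^2}+\int_{s_0}^1\frac{|\bar Y(x)|}{Mx^3}\,dx\Big]=O\big((Ms_0)^{-1/2}\big). \tag{B1}$$

On the leaf side, with $D=D_i(r)$, put

$$F=\sum D(D-1),\qquad J=\sum D(D-2)_+,\qquad J_2=\sum D(D-2)_+^2 .$$

Then $L=m-F+J$, and $\mathbb EJ(r)=\hat M[r^2\hat g_-'(1)-rh(r)]$. By (5) and (B1), whp $J_2=O(ms)$, and

$$\frac Jm=\frac{\hat g_-'(1)\hat g_+(s)-h(\hat g_+(s))}{s}+O_P(\eta).$$

It remains to prove

$$F/m=\hat g_-'(1)\,\hat g_+(s)/s+O_P(\eta). \tag{B2}$$

The labels on the root side determine the degree $k_j$ of the $j$th root and the values $s_j,m_j$ after round $j\ge1$. These are defined whether or not the stage lasts that long. Condition on these labels, and put $m_0=\hat M$.

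Round $j$ removes the leaf and $k_j-1$ uniform half-edges among the other $m_{j-1}-1$. Since $F$ counts ordered pairs of half-edges at a common vertex,

$$\mathbb E[F_j\mid\text{past}]=F_{j-1}\frac{m_j(m_j-1)}{(m_{j-1}-1)(m_{j-1}-2)}.$$

Thus, until the stage ends, we have the martingale

$$\rho_j=\frac{F_j}{(m_j-1)\Pi_j},\qquad \Pi_j=\prod_{i\le j}\frac{m_i}{m_i+k_i-2},\qquad \rho_0=\hat g_-'(1)+O(1/M).$$

*The product.* Let $T(s)=\sum(d_i-2)_+\mathbf 1\{D_i(s)=d_i\}$ on the root side. It satisfies (B1), and $(\mathbb ET)'=\hat M(s\hat g_+'-\hat g_+)=O(Ms^2)$. By (5),

$$-\ln\Pi_j=\int_{[s_j,1]}\Big[1+O\Big(\frac{\ln M}{s\sqrt M}\Big)\Big]\frac{dT(s)}{\hat Ms\,\hat g_+(s)}.$$

The error in the bracket contributes $O_P(M^{-1/2}\ln^2M)$, by Markov's inequality. Integration by parts and (B1) allow us to replace $T$ by its mean in the main term, at a cost $O_P(\eta)$. The resulting integral is $-\ln(\hat g_+(s_j)/s_j)$. Hence

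$$\Pi_j=\hat g_+(s_j)/s_j+O_P(\eta), \tag{B3}$$

and whp $\Pi_j$ is bounded away from zero.

*The martingale.* Fix a large constant $C$, and also stop at the first round with $L+J_2>Cms$. Before that round, the current degree $d$ at a uniform half-edge satisfies

$$\mathbb E(d-2)^2\le\frac{L+J_2}{m-1}=O(s).$$

If $k_j=2$, then $F$ drops by $2(d-1)$, so its conditional variance is $O(s_j)$. If $k_j\ge3$, the drop is at most twice the sum of $k_j-1$ such degrees, so the variance is $O(k_j^2)$. The conditional variances of the increments of $\rho$ therefore add up to at most a constant times

$$\sum_{j:\,s_j\ge s_0}\frac{s_j+k_j^2\mathbf 1\{k_j\ge3\}}{M^2s_j^4}.$$

The largest label of a vertex of degree $k$ has density $ks^{k-1}$, and $k\ge2$ here. So the mean of this sum over the root labels is

$$O\Big(\int_{s_0}^1\frac{Ms^2}{M^2s^4}\,ds\Big)=O\Big(\frac1{Ms_0}\Big).$$

Doob's inequality gives $\rho_j=\rho_0+O_P(\eta)$ uniformly. With (B3), this proves (B2) and (6) up to and including the stopping round.

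Finally, $\ell(s)\le\ell(0)+O(s)=O(s)$ for $s\ge s_0$, and $\eta=o(s_0)$. Thus whp $L+J_2\le C'ms$ up to and including that round, with $C'$ independent of $C$. For $C>C'$, whp the additional stop never occurs. ∎

## Appendix C: Simple graphs

Let $X$ count the pairs of parallel edges, together with the loops if these are forbidden. All degrees are $O(\ln M)$, so the standard count for the configuration model [17] gives the factorial moments

$$\mathbb E(X)_k=\nu^k+o(1),\qquad \nu=\tfrac12g_+'(1)g_-'(1)+\frac1M\sum_id_i^+d_i^-=O(1).$$

The second term of $\nu$ is omitted if loops are allowed. Hence $\mathbb P(X=0)=e^{-\nu}+o(1)$, and statements that hold whp survive the conditioning. Section III C describes the core whp in terms of $x_1$. So we need only show that the limit law of $x_1$ is unchanged.

By (2) and $(\mathbb EB)'(v_*)\sim M$,

$$x_1=\frac{\hat M-\mathbb EB(v_*)}{M\delta}+o_P(1). \tag{C1}$$

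Here $\hat M=\hat M(G)$ is a function of the graph $G$. It is the total degree of the largest set $U$ of in-vertices such that no out-vertex has exactly one edge into $U$.

Condition on a bounded set of prescribed pairings. Let $G'$ be obtained by deleting their in-vertices, and $G''$ by deleting their out-vertices. Then $U(G')\subseteq U(G)\subseteq U(G'')$, so

$$\hat M(G')\le\hat M(G)\le\hat M(G'')+O(\ln M).$$

Given its deleted edges, each of $G'$ and $G''$ is a configuration model with $M-O(\ln M)$ edges. Its generating functions differ from $g_\pm$ by $M^{-1+o(1)}$ in $C^4[0,1]$. Both graphs therefore satisfy (H1)–(H3) with the same $p$. The fraction in (C1) thus converges in law to $x_+$ under this conditioning, uniformly over the prescribed pairings.

Let $\mathcal E$ be the event that this fraction is at most $x$, where $x$ is a continuity point of the law of $x_+$. Summing over the prescribed pairings gives

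$$\mathbb E[(X)_k\mathbf 1_{\mathcal E}]=\nu^k\,\mathbb P(x_+\le x)+o(1).$$

The Bonferroni inequalities then give $\mathbb P(\mathcal E\mid X=0)\to\mathbb P(x_+\le x)$. ∎
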